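\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Short Proofs for Machine Unlearning of Federated Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated clustering (FC), a server clusters data held by many clients, whose users may later ask to be forgotten. Pan, Sima, Prakash, Rana and Milenkovic proposed an FC scheme based on $K$-means++ seeding and proved two theorems about it. The expected time to unlearn a batch of points is bounded independently of the dataset size, and the expected clustering cost is within a factor $O(\log^2 K)$ of optimal, up to a quantization term. We give short proofs of both theorems at full strength. The unlearning theorem follows from the pigeonhole principle and one triangle inequality. The approximation theorem follows in three lines from the $K$-means++ guarantee, which we also prove, by a condensed form of the classical argument. No result from the clustering literature is assumed.
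\end{abstract}

\section{Introduction}\label{sec:intro}

Privacy laws allow people to withdraw their records from a dataset. A model trained on those records should then be updated as well, preferably without being trained again. This is the aim of \emph{machine unlearning} \citep{cao,ginart}. The question is especially natural in federated learning, where the records stay with the clients and the server sees only summaries.

\citet{pan} answered it for $K$-means clustering. Each of their clients summarizes its data by $K$ randomly chosen data points, called \emph{seeds}, and draws new seeds only when an old one is removed. Their analysis has two theorems, one on clustering quality and one on removal time. We prove both, and keep their numbers, \ref{thm:quality} and~\ref{thm:time}.

This paper makes three contributions. \textbf{1)} We prove the removal-time theorem by a pigeonhole argument. If the current cost is $\phi$, then every optimal cluster $A$ has a point within $\sqrt{\phi/|A|}$ of the seeds. In the absence of outliers, the diameter of $A$ is at most of the same order, so each point of $A$ is drawn with probability $O(1/|A|)$. \textbf{2)} We prove the approximation theorem from first principles in about a page, with explicit constants. Local clustering and quantization are treated as a single displacement of the data, so no separate unquantized case is needed. The proof also allows the server to place its points anywhere in the quantization bins. This covers the random placement used in the experiments of \citet{pan}, whose proof treats bin centers. \textbf{3)} We verify exactness of the client's unlearning rule by a one-line identity.

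The gain differs between the two theorems. For removal time, the proof is simpler than any other that we know. For approximation, it condenses the simplest route available in the literature and uses the same ideas, which are credited below. We claim no new mechanism there.

\section{Related Works}\label{sec:related}

\textbf{Federated clustering.} The use of the triangle inequality to analyze a clustering of local centroids goes back to \citet{guha} for $K$-median and to \citet{ailon} for $K$-means. \citet{pan} run this argument twice, without and then with quantization. The closest later work is that of \citet{fair}, who obtain an $O(\log^2K)$ bound with a quantization term for a socially fair objective by means of Minkowski's inequality. These last two papers cite the $K$-means++ guarantee, which is the substantial part of the argument.

\textbf{$K$-means++ seeding.} That guarantee is due to \citet{av}, and \citet{dasgupta} replaced their induction by a potential function. Our bound on covered clusters is Lemma~3.2 of \citet{av}, arranged as the product of a maximum and a minimum. Our bound on uncovered clusters is Dasgupta's argument, written as a charge on each wasted draw. This reading of it appears in \citet{kaplan} and \citet{reddy}, and the monotonicity behind it is isolated in \citet{grunau}. Longer analyses give better constants \citep{mrs,kaplan} and even the exact worst-case ratio \citep{reddy}.

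\textbf{Machine unlearning.} \citet{ginart} studied efficient deletion for centralized $K$-means. The only proof of Theorem~\ref{thm:time} that we know is the original one \citep[Appendix~F]{pan}. It mixes three lower bounds on the current cost with weights $\frac15,\frac25,\frac25$, passes to the distances between current and optimal centroids, and applies a squared triangle inequality twice. The quantity being bounded, the largest share of the cost that one point can carry, is called \emph{sensitivity} in the coreset literature \citep{langberg,bachem}. It is well known there that points in dense regions have low sensitivity \citep{hu}. The usual sensitivity bounds average a squared triangle inequality over a cluster. Under the hypotheses of Theorem~\ref{thm:time}, one point of the cluster suffices. Keeping a random choice whenever it remains valid is a standard coupling, also used for unlearning by \citet{ullah}.

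\section{Preliminaries}\label{sec:prelim}

Let $\X$ consist of points $x_1,\dots,x_n\in\mathbb{R}^d$. Repeated points are allowed and are distinguished by their indices. For $A\subseteq\X$ and a finite nonempty set $\bC\subset\mathbb{R}^d$, put
\[
\dist(x,\bC)=\min_{c\in\bC}\|x-c\|,\qquad
\phi_c(A;\bC)=\sum_{x\in A}\dist^2(x,\bC),\qquad
\phi_c^*(\X)=\min_{|\bC|\le K}\phi_c(\X;\bC).
\]
We write $\phi_c(A;x)$ for $\phi_c(A;\{x\})$. If $\mu_A$ is the mean of $A$, expanding the squares gives
\begin{equation}\label{eq:mean}
\phi_c(A;x)=\phi_c(A;\mu_A)+|A|\,\|x-\mu_A\|^2 .
\end{equation}
Hence Lloyd's iterations, which move each centroid to the mean of its cluster and reassign the points, never increase the cost. Fix an optimal centroid set $\bC^*$. It partitions $\X$ into $K$ \emph{optimal clusters}. By (\ref{eq:mean}), the centroid of an optimal cluster $A$ is $\mu_A$, and $\sum_A\phi_c(A;\mu_A)=\phi_c^*(\X)$.

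\textbf{Seeding.} $K$-means++ seeding draws $c_1$ uniformly from $\X$. Given $\bC_t=(c_1,\dots,c_t)$, it draws $c_{t+1}=x$ with probability $\dist^2(x,\bC_t)/\phi_c(\X;\bC_t)$. It stops after $K$ draws, or earlier if the cost reaches zero. By maintaining the $n$ distances, it runs in time $O(nKd)$.

In FC, the dataset is partitioned into $\X^{(1)},\dots,\X^{(L)}$, with one part per client. Each client forms local clusters, and each local cluster is assigned as a whole to a server centroid.

\begin{definition}\label{def:objective}
Let $v_i$ be the point that represents the local cluster of $x_i$, and let $z_i$ be a centroid nearest to $v_i$ in the server's set $\bC_s$. The federated objective is $\phi_f(\X;\bC_s)=\sum_{i=1}^n\|x_i-z_i\|^2$.
\end{definition}

\textbf{Exact unlearning.} A removal request is a set $\X_R\subset\X$ of $R\ge1$ points. An update is \emph{exact} if its output has the same distribution as a model trained afresh on $\X'=\X\setminus\X_R$.

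\textbf{Random and adversarial removal.} A \emph{random} request is a uniformly chosen subset of size $R$. An \emph{adversarial} request may depend on $\X$ in any way. As in the proof of \citet{pan}, neither depends on the algorithm's random draws. This is necessary, since an adversary who sees the seeds can force a full rerun by naming $c_1$.

\section{Federated Clustering with Aggregated Counts}\label{sec:fc}

The training procedure of \citet{pan} divides space into cubic bins of side $\gamma$.

\medskip\noindent\textbf{Algorithm 1} (federated clustering).
\begin{enumerate}
\item Each client $l$ seeds $\X^{(l)}$ and obtains $\bC^{(l)}$. For $x_i\in\X^{(l)}$, let $s_i$ be its nearest seed in $\bC^{(l)}$.
\item For each bin $j$, the server learns the total number $q_j$ of indices $i$ such that $s_i$ lies in bin $j$.
\item The server forms a dataset $\X_s$ by placing $q_j$ points in bin $j$, for every $j$.
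\item The server seeds $\X_s$ with fresh randomness, runs Lloyd's iterations, and outputs $\bC_s$.
\end{enumerate}

Step~2 is implemented by secure aggregation, which introduces no error. The clients' masks cancel and leave the sums $\sum_jq_jj^{m}$, $0\le m<2KL$, modulo a prime larger than $n$ and the number of bins. These sums determine $q$: the difference of two solutions, each with at most $KL$ nonzero entries, would lie in the kernel of a nonsingular Vandermonde matrix.

The representative $v_i$ in Definition~\ref{def:objective} can be taken to be $s_i$ or its quantized version \citep[Appendices~L and~D, respectively]{pan}. We cover both choices by letting $v_i$ be any point in the bin of $s_i$.

\subsection{Performance Analysis}

Throughout, let $\alpha=8(\ln K+2)$.

\begin{theorem}\label{thm:quality}
For every division of $\X$ among the clients and every rule for placing points within the bins, Algorithm~1 satisfies
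\[
\E\,\phi_f(\X;\bC_s)\le 8\alpha(\alpha+1)\,\phi_c^*(\X)+16(2\alpha+1)\,nd\gamma^2 .
\]
For $K\ge2$, the right side is $O(\log^2K)\cdot\phi_c^*(\X)+O(nd\gamma^2\log K)$.
\end{theorem}

The server's dataset is a displaced copy of $\X$, and the expected sum of the squared displacements is $O(\alpha\phi_c^*(\X)+nd\gamma^2)$. Clustering the copy costs one more factor of $O(\alpha)$. Appendix~\ref{app:quality} gives the proof, including the seeding guarantee.

\section{Machine Unlearning via Reseeding}\label{sec:mu}

We now consider one client and write $\X$ for its data. The unlearning rule is Algorithm~3 of \citet{pan}.

\medskip\noindent\textbf{Algorithm 2} (unlearning). If no seed belongs to $\X_R$, keep all the seeds. Otherwise, keep the seeds drawn before the first one in $\X_R$, and draw the rest by continuing the seeding on $\X'$.

\subsection{Performance Analysis}

The update is exact and therefore retains the seeding guarantee. The proof is in Appendix~\ref{app:exact}.

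\begin{lemma}\label{lem:exact}
Suppose that $\X'$ has at least $K$ distinct points. The output $\bC'$ of Algorithm~2 is distributed as a fresh seeding of $\X'$, and $\E\,\phi_c(\X';\bC')\le\alpha\,\phi_c^*(\X')$.
\end{lemma}

\subsection{Complexity Analysis}

The bound for adversarial requests involves two parameters introduced by \citet{pan}.

\begin{assumption}\label{as:size}
Every optimal cluster has at least $n/(K\epsilon_1)$ points.
\end{assumption}

\begin{assumption}\label{as:outlier}
Fix $\epsilon_2\ge1$, and call a point $x$ of an optimal cluster $A$ an \emph{outlier} if $\|x-\mu_A\|^2>\epsilon_2\,\phi_c(A;\mu_A)/|A|$. The dataset, which may be random, contains an outlier with probability $O(1/n)$.
\end{assumption}

\begin{theorem}\label{thm:time}
Algorithm~2 serves a random request of size $R$ in expected time
\[
\min\{O(RK^2d),\,O(nKd)\}.
\]
Under Assumptions~\ref{as:size} and~\ref{as:outlier}, it serves an adversarial request of size $R$ in expected time
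\[
\min\{O(RK^3\epsilon_1\epsilon_2d),\,O(nKd)\}.
\]
In comparison, seeding from scratch takes time $O(nKd)$.
\end{theorem}

\begin{remark*}
The proof, in Appendix~\ref{app:time}, is independent of the other two proofs. Its only geometric tool is the triangle inequality.
\end{remark*}

\appendix

\section{Proof of Theorem~\ref{thm:quality}}\label{app:quality}

We begin with the guarantee of \citet{av}, which is used at the clients and at the server.

\begin{lemma}\label{lem:seed}
The seeds $\bC$ of any dataset $\X$ satisfy $\E\,\phi_c(\X;\bC)\le\alpha\,\phi_c^*(\X)$.
\end{lemma}

\begin{proof}
If $\X$ has at most $K$ distinct points, the final cost is zero. Otherwise all $K$ draws take place. Call an optimal cluster \emph{covered} once a seed has been drawn from it. After $t$ draws, let $H_t$ be the total cost of the covered clusters, $u_t$ the number of uncovered clusters, and $M_t$ their mean cost, with $M_t=0$ if $u_t=0$. Then
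\begin{equation}\label{eq:split}
\phi_c(\X;\bC_t)=H_t+u_tM_t,\qquad u_t\ge K-t .
\end{equation}

\emph{Covered clusters.} Condition on $\bC_t$ and on draw $t+1$ being the first to land in the cluster $A$. Let $\pi$ be the conditional law of this draw. For $t\ge1$ we have $\pi(x)=\dist^2(x,\bC_t)/\phi_c(A;\bC_t)$. Summing $\dist^2(x,\bC_t)\le2\|x-y\|^2+2\dist^2(y,\bC_t)$ over $y\in A$ gives
\begin{equation}\label{eq:max}
|A|\dist^2(x,\bC_t)\le4\max\{\phi_c(A;x),\,\phi_c(A;\bC_t)\}.
\end{equation}
The new cost of $A$ is at most the minimum of the same two numbers. Multiplying the two bounds yields
\[
\pi(x)\,\phi_c(A;\bC_t\cup\{x\})\le4\,\phi_c(A;x)/|A| .
\]
This also holds for $t=0$, when $\pi(x)=1/|A|$. By (\ref{eq:mean}), the right side sums over $x\in A$ to $8\phi_c(A;\mu_A)$. Later seeds cannot increase the cost of $A$, so $\E H_t\le8\phi_c^*(\X)$ for every $t$.

\emph{Uncovered clusters.} For $1\le t<K$, let $W_t$ be the indicator that draw $t+1$ is \emph{wasted}, meaning that it lands in a covered cluster. There are $K$ draws and $K$ clusters, so $u_K=\sum_{t=1}^{K-1}W_t$.

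The sequence $M_1,\dots,M_K$ is a supermartingale. Indeed, a wasted draw gives $M_{t+1}\le M_t$. Any other draw selects an uncovered cluster with probability proportional to its current cost $a_j$. The selected cost has mean $\sum_j a_j^2/\sum_j a_j\ge M_t$, by Cauchy--Schwarz. The remaining $u_t-1$ clusters therefore have expected total cost at most $(u_t-1)M_t$. Using this property and then (\ref{eq:split}), we get
\[
\E[W_tM_K]\le\E[W_tM_{t+1}]\le\E[W_tM_t]
=\E\!\left[\frac{H_tM_t}{\phi_c(\X;\bC_t)}\right]\le\frac{\E H_t}{K-t}.
\]
Consequently,
\[
\E\,\phi_c(\X;\bC_K)=\E H_K+\sum_{t=1}^{K-1}\E[W_tM_K]
\le8\Big(1+\sum_{t=1}^{K-1}\frac1{K-t}\Big)\phi_c^*(\X)\le\alpha\,\phi_c^*(\X).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quality}]
By the definition of $q$, the points of $\X_s$ can be listed as $y_1,\dots,y_n$ so that $s_i$, $v_i$ and $y_i$ share a bin. A bin has diameter $\gamma\sqrt d$. Hence the path from $x_i$ through $s_i$ and $v_i$ to $y_i$ has length at most $e_i=\|x_i-s_i\|+2\gamma\sqrt d$. Since $\|v_i-z_i\|=\dist(v_i,\bC_s)$, the triangle inequality gives
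\begin{equation}\label{eq:move}
\|x_i-z_i\|\le e_i+\dist(y_i,\bC_s),\qquad
\dist(y_i,\bC^*)\le e_i+\dist(x_i,\bC^*).
\end{equation}
Put $\Delta=\E\sum_ie_i^2$. Using $(a+b)^2\le2a^2+2b^2$, we obtain
\begin{align*}
\Delta&\le2\alpha\sum_{l=1}^L\phi_c(\X^{(l)};\bC^*)+8nd\gamma^2=2\alpha\,\phi_c^*(\X)+8nd\gamma^2,\\
\E\,\phi_c(\X_s;\bC_s)&\le\alpha\,\E\,\phi_c(\X_s;\bC^*)\le2\alpha\big(\Delta+\phi_c^*(\X)\big),\\
\E\,\phi_f(\X;\bC_s)&\le2\Delta+2\,\E\,\phi_c(\X_s;\bC_s)\le(4\alpha+2)\Delta+4\alpha\,\phi_c^*(\X).
\end{align*}
The first line applies Lemma~\ref{lem:seed} to each client, for which $\bC^*$ is a feasible solution. The second applies it to the server, conditionally on $\X_s$, and uses the monotonicity of Lloyd's iterations and the right half of (\ref{eq:move}). The third uses the left half of (\ref{eq:move}). Substituting the first line into the third proves the theorem.
\end{proof}

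\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

\begin{proof}
Reveal the output seeds one at a time, together with whether reseeding has begun. Given the output so far, let $p$ and $p'$ be the laws of the next draw when seeding $\X$ and $\X'$, respectively. Both use the same weights on $\X'$, so $p(x)=p(\X')p'(x)$ for $x\in\X'$. If reseeding has begun, the next output has law $p'$ by construction. If it has not, the next output equals $x\in\X'$ with probability
\[
p(x)+p(\X_R)\,p'(x)=p'(x).
\]
Thus $\bC'$ is distributed as a seeding of $\X'$, and Lemma~\ref{lem:seed} bounds its expected cost.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

\begin{proof}
Let $P$ be the probability that $\X_R$ contains a seed. Checking for this takes time $O(RKd)$, and reseeding takes time $O(nKd)$. The expected time is therefore
\begin{equation}\label{eq:time}
O(RKd+P\cdot nKd),
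\end{equation}
which is always $O(nKd)$. A random request contains each seed with probability $R/n$. Hence $P\le RK/n$, and (\ref{eq:time}) is $O(RK^2d)$.

For adversarial requests, fix a dataset without outliers and a point $x$ in an optimal cluster $A$. Consider any draw after the first, with current seeds $\bC$ and current cost $\phi=\phi_c(\X;\bC)>0$. Put $\rho=\sqrt{\phi/|A|}$. By the pigeonhole principle, some $y\in A$ has $\dist(y,\bC)\le\rho$. Since $|\bC|\le K$, we have $\phi_c(A;\mu_A)\le\phi_c^*(\X)\le\phi$. As there are no outliers, all of $A$ lies within $\sqrt{\epsilon_2}\,\rho$ of $\mu_A$. Therefore
\[
\dist(x,\bC)\le\|x-\mu_A\|+\|\mu_A-y\|+\dist(y,\bC)\le3\sqrt{\epsilon_2}\,\rho ,
\]
and the draw selects $x$ with probability
\[
\frac{\dist^2(x,\bC)}{\phi}\le\frac{9\epsilon_2}{|A|}\le\frac{9K\epsilon_1\epsilon_2}{n}.
\]
The first draw obeys the same bound, because $1/n\le1/|A|$. A union bound over the $R$ requested points, the $K$ draws, and the event that the dataset has an outlier gives
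\[
P\le\frac{9RK^2\epsilon_1\epsilon_2}{n}+O\Big(\frac1n\Big).
\]
Hence (\ref{eq:time}) is $O(RK^3\epsilon_1\epsilon_2d)$.
\end{proof}

\begin{remark*}
The original calculation uses the outlier condition only at the removed point $x$. The theorem does not need this refinement, but it is easily recovered. If $x$ is not an outlier, then (\ref{eq:mean}) gives $\phi_c(A;x)\le(1+\epsilon_2)\phi$. By (\ref{eq:max}), each draw then selects $x$ with probability at most $4(1+\epsilon_2)/|A|$, whether or not other points are outliers.
\end{remark*}

\end{document}
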